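# Some global equicorrelation inequalities for the maximum of absolute Gaussian or multivariate gamma variables and a critical value of the mean correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_1,\dots,X_n)$, $n\ge3$, have a multivariate gamma (chi-square) distribution with an associated correlation matrix $R$ and a degree of freedom which is an integer or exceeds $[(n-1)/2]$. If $w'Rw\ge r+(1-r)/n$ for all probability vectors $w$, where $0\le r<1$, then $\max X_i$ is shown to be stochastically not larger than under identical correlations $r$. In particular, if $R$ has constant row sums and a non-negative mean correlation, it is conservative at every level to replace all correlations by their mean. A lower bound by a single integral is given for every non-singular $R$, and a necessary and sufficient condition is found for a corresponding Gaussian comparison with several blocks.

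Royen asked whether equicorrelation is globally least favourable among all matrices with a given mean correlation $r\ge0$. For an integer degree of freedom and a fixed bound on the maximum, the answer is shown to be positive in all dimensions if $r$ is sufficiently small. For large $n$ it is positive below an explicit value $r_*$ and negative above it, even in a range where equicorrelation is still locally least favourable.

## 1. Introduction

Let $R=(r_{ij})$ be an $(n\times n)$ correlation matrix, $n\ge3$. The $\Gamma_n(\alpha,R)$-distribution of Krishnamoorthy and Parthasarathy [2] has the Laplace transform (Lt)

$$|I_n+RT|^{-\alpha},\qquad T=\mathrm{Diag}(t_1,\dots,t_n).$$

For $2\alpha\in\mathbb N$ it is the joint distribution of the $X_i=\frac12\|Z_i\|^2$, where the $Z_i$ are the rows of a matrix with $2\alpha$ independent $N_n(0,R)$ columns. We call $\alpha$ *admissible* if $2\alpha\in\mathbb N$ or $2\alpha>[(n-1)/2]$. The distribution then exists for every $R$ [8], singular matrices being included by continuity.

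Its cumulative distribution function (cdf) is denoted by $F(x_1,\dots,x_n;\alpha,R)$, and we put

$$F(x;\alpha,R)=P\{\max X_i\le x\}.$$

For $\alpha=\frac12$ this is the Gaussian probability of a symmetrical cube. For the matrix $R_r$ with identical correlations $r\in[0,1)$ it is a one-dimensional integral. It is therefore useful to know when

$$F(x;\alpha,R)\ge F(x;\alpha,R_r).\tag{1.1}$$

With $r=0$ this always holds, by Šidák's inequality [10] and Royen's extension of the Gaussian correlation inequality (GCI) to gamma distributions [6]. If all correlations are positive, it holds with $r=\min r_{ij}$, by theorem 4 in [7]. The numerically available bounds in [9] rest on such entrywise comparisons, so that a single small correlation can spoil them.

Mean correlations occur in [9] only in an approximation and in a local result. Under a condition given there in (5.20), $R_r$ is a local minimum of $F(x;\alpha,\cdot)$ among the matrices with mean correlation $r$. The question of a global inequality is left open at the end of that paper.

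In section 3 we prove (1.1) for all $x$ and all admissible $\alpha$ with

$$r=\frac{n\rho-1}{n-1},\qquad \rho=\min\Big\{w'Rw\ \Big|\ w_i\ge0,\ \sum w_i=1\Big\},\tag{1.2}$$

provided that $1/n\le\rho<1$. No larger bound is possible for a given $\rho$. For constant row sums this $r$ is exactly the mean correlation, whatever the signs of the single correlations. Section 4 contains the extension to several blocks of variables.

Section 5 deals with the question from [9] for $2\alpha\in\mathbb N$ and fixed $x$, without any condition on the row sums. The inequality (1.1) with the mean correlation $r$ holds in all dimensions if $r\ge0$ is sufficiently small. For large $n$ it holds if $0\le r<r_*$, and it fails for some $R$ if $r>r_*$. Here $r_*$ is the unique solution in $(0,1)$ of

$$\frac{2\sqrt r}{1+\sqrt r}=\frac{-G_\alpha(t)\log G_\alpha(t)}{t\,g_\alpha(t)},\qquad t=\frac{x}{1-r},\tag{1.3}$$

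with the univariate gamma density $g_\alpha$ and its cdf $G_\alpha$.

The main external tool is the GCI for centered log-concave functions of Nakamura and Tsuji [5], in the tilted form of Courtade [1]. The idea of making such an inequality applicable to non-symmetrical events by exponential tilting is taken from Mulgund's proof of the weak simplex conjecture [3] (see also [4] and [12]). Those papers deal with one-sided Gaussian maxima and are the closest predecessors of sections 3 and 4. Here the tilting is applied conditionally on a common factor. In section 5 it must also be adapted to unequal row sums without any loss of first order.

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semi-definite. The column of ones is $\mathbf 1$, and $\varphi_d$ is the $N_k(0,dI_k)$-density.

## 2. Some formulas and auxiliary inequalities

Two known facts are used. First, for admissible $\alpha$ and $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ with $|\lambda_i|\le1$,

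$$F(x_1,\dots,x_n;\alpha,R)\ge F(x_1,\dots,x_n;\alpha,\Lambda R\Lambda+I_n-\Lambda^2).\tag{2.1}$$

Indeed, the distribution is invariant under changes of signs, and the cdf is monotone in a factor $\vartheta\in[0,1]$ which multiplies the correlations of one component with all the others. This is due to Šidák [11] for $\alpha=\frac12$; for admissible $\alpha$ see [6] and section 1 of [9].

Second, let $\xi\sim N_n(0,W)$, where $W$ has a positive diagonal and is not a diagonal matrix. For even log-concave functions $f_i$ with compact supports and positive integrals,

$$E\prod f_i(\xi_i)>\prod Ef_i(\xi_i).\tag{2.2}$$

These functions are mixtures of indicators of symmetrical intervals. For such indicators, all components except a correlated pair can be split off by [10], and for that pair the inequality is strict.

As in [9], the non-central gamma cdf is

$$G_\alpha(x;u)=e^{-u}\sum_{j\ge0}G_{\alpha+j}(x)\frac{u^j}{j!},\qquad \frac{\partial}{\partial u}G_\alpha(x;u)=G_{\alpha+1}(x;u)-G_\alpha(x;u)<0.$$

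With $\beta=\alpha-\frac12\ge0$ we define

$$f(z;x,d)=G_\beta\big((x-\tfrac12z^2)/d\big),\qquad z\in\mathbb R,\tag{2.3}$$

where $G_\beta$ vanishes on the negative axis and $G_0$ is the indicator of $[0,\infty)$. Since $G_\beta$ is non-decreasing and log-concave, $f$ is an even, upper semicontinuous, log-concave function of $z$. Its support is $|z|\le\sqrt{2x}$.

Throughout, $s>0$ is a random variable for which $\frac12s^2$ has the density $g_\alpha$.

**Lemma 1.** Let $\alpha$ be admissible and $R=W+bb'$, where $W\succeq0$ and $d_i=1-b_i^2>0$. If $\xi\sim N_n(0,W)$ is independent of $s$, then

$$F(x_1,\dots,x_n;\alpha,R)\ge E\prod_{i=1}^nf(sb_i+\xi_i;x_i,d_i).\tag{2.4}$$

Equality holds if $W$ is diagonal.

**Proof.** The vector with the components $\frac12(sb_i+\xi_i)^2$ has the Lt

$$\mathcal L(T)=|I_n+WT|^{-1/2}\big(1+b'T(I_n+WT)^{-1}b\big)^{-\alpha}=|I_n+WT|^{\beta}\,|I_n+RT|^{-\alpha}.$$

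With $D=\mathrm{Diag}(d_i)$, the right side of (2.4) is the cdf belonging to the Lt $\mathcal L(T)|I_n+DT|^{-\beta}$.

We use the interpolation from [6]. Put $W_\tau=D+\tau(W-D)$. Every principal minor $|W_{\tau,J}|$ is log-concave in $\tau\in[0,1)$ and has derivative zero at $\tau=0$. Hence $c_J(\tau)=-\frac{d}{d\tau}|W_{\tau,J}|\ge0$. The difference of the two sides of (2.4), as a function on $\mathbb R^n_+$, has the Lt

$$\frac{\mathcal L(T)}{|T|}\Big(|I_n+WT|^{-\beta}-|I_n+DT|^{-\beta}\Big)=\beta\,\mathcal L(T)\int_0^1\sum_Jc_J(\tau)\Big(\prod_{i\notin J}t_i^{-1}\Big)|I_n+W_\tau T|^{-\beta-1}d\tau .$$

This is the Lt of a non-negative measure, since $\beta+1=\alpha+\frac12$ is admissible. The difference is continuous, and therefore it is non-negative everywhere. □

The following result is corollary 2 in [1] for identical covariance matrices. Its special case $c=0$ is the inequality from [5].

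**Tilted GCI.** Let $\zeta$ be a standard normal vector. Let $g_1,\dots,g_n\ge0$ be upper semicontinuous log-concave functions with $0<Eg_i(\zeta)<\infty$ and $E(\zeta g_i(\zeta))=0$. Then, for every vector $c$,

$$E\Big(e^{\langle c,\zeta\rangle}\prod g_i(\zeta)\Big)\ge\prod Eg_i(\zeta).\tag{2.5}$$

Now let $f$ be an upper semicontinuous log-concave function on $\mathbb R^k$ with compact support and positive integral, and let $d>0$. We put

$$p(y)=\int f(z)\varphi_d(z-y)\,dz,\qquad m(y)=\frac1{p(y)}\int zf(z)\varphi_d(z-y)\,dz=y+d\,\nabla\log p(y).$$

As the mean value map of an exponential family, $m$ is a diffeomorphism from $\mathbb R^k$ onto the interior of the support of $f$. On this set a function $\Phi$ is defined by

$$\Phi(m(y))=-\log p(y)-\frac{\|y-m(y)\|^2}{2d}.\tag{2.6}$$

**Lemma 2.** Let $\xi$ be an $(n\times k)$-matrix with rows $\xi_i$ and independent $N_n(0,W)$ columns, where $W$ has the diagonal elements $d_i>0$. Let $\Phi_i$ belong to $f_i$ and $d_i$ as in (2.6), and let $m_i$ be interior points of the supports. Suppose that the matrix with the rows $m_i-\mu_i$ is a product $Bt$ with $BB'\preceq W$. Then

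$$E\prod_{i=1}^nf_i(\mu_i+\xi_i)\ge\exp\Big(-\tfrac12\|t\|^2-\sum_{i=1}^n\Phi_i(m_i)\Big),\tag{2.7}$$

where $\|t\|^2$ is the sum of the squared entries of $t$.

**Proof.** Write $\xi=A\zeta$ with $A=\big(B,(W-BB')^{1/2}\big)$ and a matrix $\zeta$ of independent standard normal variables. Let $h$ be the matrix $t$ completed by zero rows, so that $Ah=Bt$. The shift $\zeta\to\zeta+h$ turns the left side of (2.7) into

$$e^{-\|t\|^2/2}\,E\Big(e^{-\langle h,\zeta\rangle}\prod f_i(m_i+\xi_i)\Big).\tag{2.8}$$

Let $y_i$ be the point which is sent to $m_i$ by the $i$-th mean value map, and put

$$g_i(\zeta)=f_i(m_i+\xi_i)\exp\big(\langle y_i-m_i,\xi_i\rangle/d_i\big).$$

Completing the square gives $Eg_i=e^{-\Phi_i(m_i)}$ and $E(\xi_ig_i)=0$. Since $E(\zeta\mid\xi_i)$ is linear in $\xi_i$, we also have $E(\zeta g_i)=0$. The integrand in (2.8) is $\prod g_i$ times the exponential of a linear form in $\zeta$, and (2.5) applies. □

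For the function (2.3) we write $p(y,d)$, $m(y,d)$ and $\Phi(m,d)$. In this case

$$p(y,d)=G_\alpha\Big(\frac xd;\frac{y^2}{2d}\Big),\qquad m(y,d)=y\big(1-q(y,d)\big),\qquad q(y,d)=1-\frac{G_{\alpha+1}(x/d;\,y^2/(2d))}{G_\alpha(x/d;\,y^2/(2d))}\in(0,1).\tag{2.9}$$

The case of equality in lemma 1 gives the known formula

$$F(x;\alpha,R_r)=E\,p(s\sqrt r,1-r)^n=\int_0^\infty G_\alpha\Big(\frac x{1-r};\frac{ru}{1-r}\Big)^ng_\alpha(u)\,du.\tag{2.10}$$

## 3. Comparison with equicorrelation and a lower bound for general correlation matrices

**Theorem 1.** Let $\alpha$ be admissible, $0\le r<1$ and $\rho=r+(1-r)/n$. Suppose that $R\succeq aa'$ for a vector $a$ with $a_i^2\ge\rho$ for all $i$. Then

$$F(x;\alpha,R)\ge F(x;\alpha,R_r)\qquad\text{for all }x>0.$$

The inequality is strict unless $R=SR_rS$ with $S=\mathrm{Diag}(\pm1,\dots,\pm1)$.

**Remarks.** The condition $R\succeq aa'$ says that the normal variables $Z_i$ can be given the correlations $a_i$ with one further normal variable $Z_0$. Geometrically, $n$ lines form angles of at most $\arccos\sqrt\rho$ with a common axis. The least favourable position is then given by the edges of a cone over a regular simplex.

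The mean width inequality for simplices from [3] appears as the limit case $\rho\to1$. To see this, let $Z_i=\sqrt{1-\varepsilon^2}Z_0+\varepsilon Y_i$, with jointly normal standardized $Y_i$ independent of $Z_0$. Then $E\max|Z_i|=E|Z_0|+\varepsilon E\max Y_i+o(\varepsilon)$, and $R_r$ corresponds to the correlations $-1/(n-1)$ of the $Y_i$.

**Proof.** With $\lambda_i=\sqrt\rho/a_i$, inequality (2.1) allows us to replace $R$ by

$$\tilde R=\Lambda R\Lambda+I_n-\Lambda^2\succeq\rho\mathbf 1\mathbf 1'+I_n-\Lambda^2.\tag{3.1}$$

Apply lemma 1 with $b=\sqrt r\,\mathbf 1$. The matrix $W=\tilde R-r\mathbf 1\mathbf 1'$ has the diagonal elements $d=1-r$, and $W\succeq(d/n)\mathbf 1\mathbf 1'$.

For a fixed $s$ put $y=s\sqrt r$ and $m=m(y,d)$. We use lemma 2 with

$$\mu_i=y,\qquad m_i=m,\qquad B=\sqrt{d/n}\,\mathbf 1,\qquad t=\sqrt{n/d}\,(m-y).$$

Together with (2.6) this yields

$$E\prod f(y+\xi_i;x,d)\ge\exp\Big(-\frac{n(m-y)^2}{2d}-n\Phi(m,d)\Big)=p(y,d)^n.\tag{3.2}$$

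Integration over $s$ and (2.10) give the inequality.

If $\tilde R\ne R_r$, then $W$ is not diagonal. By (2.2), inequality (3.2) is strict at $s=0$, and by continuity for all small $s$. Thus equality requires $\tilde R=R_r$. In that case $\mathbf 1'\tilde R\mathbf 1=n^2\rho$, and (3.1) forces $\Lambda^2=I_n$. □

**Corollary 1.** Let $\alpha$ be admissible and suppose that the minimum $\rho$ in (1.2) lies in $[1/n,1)$. Then (1.1) holds for all $x$ with the value $r$ from (1.2). In particular, among all correlation matrices with constant row sums and mean correlation $r\in[0,1)$, the matrix $R_r$ is the unique minimizer of $F(x;\alpha,\cdot)$ for every $x>0$.

**Proof.** A minimizing $w$ in (1.2) satisfies $(Rw)_i\ge\rho$ for all $i$. The vector $a=Rw/\sqrt\rho$ satisfies $R\succeq aa'$ by the Cauchy–Schwarz inequality. For constant row sums, $w=\mathbf 1/n$ is a minimizer. Finally, $SR_rS$ has the mean correlation $r$ only if it equals $R_r$. □

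For non-negative correlations the value in (1.2) lies between the smallest and the mean correlation. For example, $r_{ij}=\phi^{|i-j|}$ with $0<\phi<1$ gives $r=2\phi/(n(1-\phi)+2\phi)$. With $n=10$ and $\phi=0.8$ this is $0.444$, whereas the smallest correlation is $0.134$ and the mean correlation is $0.492$.

For unequal bounds $x_i$, the one-factorial formula (2.11) of [9] becomes a lower bound for every non-singular $R$ after the insertion of an explicit factor.

**Theorem 2.** Let $\alpha$ be admissible and let $b$ be any vector for which $W=R-bb'$ is positive definite. Put $d_i=1-b_i^2$, $D=\mathrm{Diag}(d_i)$ and

$$w_i(u)=b_i\Big(1-\frac{G_{\alpha+1}(x_i/d_i;\,b_i^2u/d_i)}{G_\alpha(x_i/d_i;\,b_i^2u/d_i)}\Big).$$

Then, for all positive $x_i$,

$$F(x_1,\dots,x_n;\alpha,R)\ge\int_0^\infty e^{u\,w(u)'(D^{-1}-W^{-1})w(u)}\prod_{i=1}^nG_\alpha\Big(\frac{x_i}{d_i};\frac{b_i^2u}{d_i}\Big)g_\alpha(u)\,du.\tag{3.3}$$

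**Remarks.** The bound is exact for $W=D$, and it is the product $\prod G_\alpha(x_i)$ for $b=0$. For every non-singular $R\ne I_n$ it exceeds this product with a suitable $b$. Choose $v$ with $v'(I_n-R^{-1})v>0$ and put $b_i=\varepsilon v_i/(1-G_{\alpha+1}(x_i)/G_\alpha(x_i))$. Without the exponential factor the integral is at least the product. The factor adds $\alpha\varepsilon^2v'(I_n-R^{-1})v\prod G_\alpha(x_i)+o(\varepsilon^2)$.

**Proof.** Combine lemma 1 with lemma 2, where $B=W^{1/2}$, $\mu_i=sb_i$ and $m_i$ is the image of $\mu_i$ under the $i$-th mean value map. By (2.9), $\mu_i-m_i=sw_i(u)$ with $u=\frac12s^2$. Hence $\frac12\|t\|^2=u\,w'W^{-1}w$, and the quadratic terms from (2.6) add up to $u\,w'D^{-1}w$. □

## 4. Averaging the correlations within several blocks

Let $\{1,\dots,n\}$ be divided into blocks $I_1,\dots,I_l$ of sizes $n_j$, and let $U$ be the $(n\times l)$-matrix whose columns are their indicators. Let $\Theta=(\vartheta_{jj'})\succeq0$ be an $(l\times l)$-matrix with $d_j=1-\vartheta_{jj}>0$. We denote by $R_\Theta$ the correlation matrix which coincides with $U\Theta U'$ outside the diagonal. With

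$$H=\mathrm{Diag}(d_j/n_j),\qquad M=\Theta+H,\qquad N=U'U$$

we have

$$R_\Theta U=UMN,\qquad U'R_\Theta^{-1}U=M^{-1}.\tag{4.1}$$

Under $P_R$, the vectors $Z_i\in\mathbb R^k$ are the rows of a matrix with $k$ independent $N_n(0,R)$ columns.

**Theorem 3.** The inequality

$$P_R\{Z_i\in K_j\text{ for all }i\in I_j,\ j\le l\}\ \ge\ P_{R_\Theta}\{Z_i\in K_j\text{ for all }i\in I_j,\ j\le l\}\tag{4.2}$$

holds for all $k$ and all convex bodies $K_1,\dots,K_l\subset\mathbb R^k$ if and only if $R\succeq UMU'$.

**Remark.** No symmetry of the $K_j$ is required. For $l=k=1$, $\Theta=0$ and half-lines, the sufficiency is the inequality of [3].

**Proof.** Let $R\succeq UMU'$. Then $W=R-U\Theta U'\succeq UHU'$. We can write $Z=UY+\xi$ with independent matrices $Y$ and $\xi$, whose columns are $N_l(0,\Theta)$ and $N_n(0,W)$ vectors.

Condition on the rows $y_j$ of $Y$. Let $p_j(y_j)$ and $m_j=m_j(y_j)$ belong to the indicator of $K_j$ and the variance $d_j$. Apply lemma 2 with $B=UH^{1/2}$ and the matrix $t$ with the rows $\sqrt{n_j/d_j}\,(m_j-y_j)$. The quadratic terms cancel as in (3.2). The resulting lower bound is $\prod p_j(y_j)^{n_j}$, which is the conditional probability under $R_\Theta$.

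Conversely, let $v\in\mathbb R^n$ with $\gamma=v'UMU'v>0$. Put $z=MU'v$, $k=1$ and $K_j=[\lambda z_j,\lambda z_j+1]$ with $\lambda\to\infty$. By (4.1), the right side of (4.2) is $\exp(-\frac12\lambda^2\gamma+O(\lambda))$. The event implies $v'Z\ge\lambda\gamma-\sum|v_i|$, and $v'Z$ has the variance $v'Rv$ under $P_R$. Hence (4.2) requires $v'Rv\ge\gamma$. □

**Corollary 2.** Let $2\alpha\in\mathbb N$ and all $n_j\ge2$. Suppose that every block $R_{jj'}$ of $R$ has constant row sums, and let $\vartheta_{jj'}$ be the mean of the correlations in this block, the diagonal of $R$ being excluded. If $\Theta\succeq0$ and all $\vartheta_{jj}<1$, then

$$F(x_1,\dots,x_n;\alpha,R)\ge F(x_1,\dots,x_n;\alpha,R_\Theta)$$

whenever the $x_i$ are constant within the blocks.

**Proof.** We have $RU=R_\Theta U=UMN$. With the projection $\Pi=UN^{-1}U'$, the matrix $R\Pi=UMU'$ is symmetric. Thus $R$ commutes with $\Pi$, and $R-UMU'=(I_n-\Pi)R(I_n-\Pi)\succeq0$. Now take centered balls in theorem 3. □

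For two blocks with $\vartheta_{11},\vartheta_{22}>0$, the lower bound is computed by theorem 3 of [9]. If the diagonal blocks are already equicorrelated, this gives a lower bound for the excess in the GCI. Under the assumptions of corollary 2 it uses the mean of the cross-correlations, where (5.2) and (5.3) of [9] need their minimum.

## 5. Correlation matrices with a given mean correlation

Fix $\alpha$ and $x>0$. Let $\mathcal C_n(r)$ be the set of all $(n\times n)$ correlation matrices with mean correlation $r$. We put

$$\psi(a)=-\log G_\alpha\Big(\frac x{1-a^2}\Big)=\Phi(0,1-a^2),\quad |a|<1,\qquad\psi(1)=0,$$

and denote the tangent of $\psi$ at $a$ by $\ell_a$. The appendix shows that there are numbers $0<a_*<a_{**}<1$ with the following properties:

- $\psi''<0$ on $[0,a_{**})$ and $\psi''>0$ on $(a_{**},1)$.
- $\ell_a(1)$ is positive and decreasing for $0\le a<a_*$, zero at $a_*$, and negative for $a_*<a<1$.

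Put $r_*=a_*^2$ and $r_{**}=a_{**}^2$. The equation $\ell_{\sqrt r}(1)=0$ is (1.3). The least concave majorant $\hat\psi$ of $\psi$ on $[0,1]$ equals $\psi$ on $[0,a_*]$, and

$$\hat\psi(a)=\psi(a_*)\frac{1-a}{1-a_*}>\psi(a)\qquad\text{for }a_*<a<1.$$

**Theorem 4.** Let $2\alpha\in\mathbb N$ and $x>0$.

(a) There is an $r_0=r_0(\alpha,x)>0$ such that $R_r$ is the unique minimizer of $F(x;\alpha,\cdot)$ on $\mathcal C_n(r)$ for all $n\ge3$ and all $r\in[0,r_0]$.

(b) For every $r_1<r_*$ there is an $n_1$ such that the same holds for all $n\ge n_1$ and all $r\in[0,r_1]$.

(c) If $r_*<r<1$, then

$$\lim_{n\to\infty}\frac1n\log\frac{\min_{R\in\mathcal C_n(r)}F(x;\alpha,R)}{F(x;\alpha,R_r)}=\psi(\sqrt r)-\hat\psi(\sqrt r)<0.$$

(d) If $r_*<r<r_{**}$, then for all large $n$ the matrix $R_r$ is a strict local minimizer on $\mathcal C_n(r)$, but not a global one.

**Remarks.** The rate in (c) is attained by letting a fixed fraction of the variables coincide with a common factor, while the others have correlations tending to $r_*$ among themselves.

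For two degrees of freedom and the univariate 5% point $x=\log20$, equation (1.3) gives $r_*\approx0.035$. Thus a further condition, as in corollary 1, is needed already for rather small mean correlations.

The proof gives no numerical values for $r_0$ and $n_1$. It does not decide the case $r=r_*$, nor whether (b) holds in all dimensions. Negative mean correlations are not treated.

We begin with a bound for all $R\in\mathcal C_n(r)$, $0<r<1$. With $\rho=r+(1-r)/n$ we have $\mathbf 1'R\mathbf 1=n^2\rho$. Put

$$\bar b=\sqrt r,\qquad b^0=\frac{\sqrt r}{n\rho}R\mathbf 1 .$$

The $b_i^0$ have the mean $\bar b$. The Cauchy–Schwarz inequality gives $R\succeq(\rho/r)b^0b^{0\prime}$, and hence $|b_i^0|<1$.

Let $b$ be any vector with $|b_i|\le|b_i^0|$. By (2.1) we may replace $R$ by a matrix $\tilde R\succeq(\rho/r)bb'$, so that

$$W=\tilde R-bb'\succeq\frac{1-r}{nr}\,bb'.$$

Lemmas 1 and 2, with $\mu_i=sb_i$ and $m_i=\sigma b_i$, now give

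$$F(x;\alpha,R)\ge E\exp\Big(-\sum_{i=1}^n\Phi(\sigma b_i,1-b_i^2)-\frac{nr(\sigma-s)^2}{2(1-r)}\Big)\tag{5.1}$$

for every measurable $\sigma=\sigma(s)$ with $|\sigma b_i|<\sqrt{2x}$ for all $i$.

Take $b=b^0$ and $\sigma=0$. Since $\hat\psi$ is concave and decreasing, we obtain in every dimension

$$F(x;\alpha,R)\ge\Big(1+\frac{nr}{1-r}\Big)^{-\alpha}e^{-\sum\psi(b_i^0)}\ge\Big(1+\frac{nr}{1-r}\Big)^{-\alpha}e^{-n\hat\psi(\sqrt r)}.\tag{5.2}$$

An exact comparison with $R_r$ needs a finer choice. Let $z_i=\lambda|b_i^0|$, where $\lambda\le1$ is chosen so that the $z_i$ have the mean $\bar b$. For a number $\delta\in(\bar b,1)$ put

$$b_i=\min(z_i,\delta),\quad V=\sum(b_i-\bar b)^2,\quad L=\bar b\sum(\bar b-b_i),\quad\Psi=\sum\big(\psi(b_i)-\psi(\bar b)\big).$$

Every truncated index contributes at most $1$ to $\sum(z_i-b_i)$ and exactly $(\delta-\bar b)^2$ to $V$. Therefore

$$0\le L\le\bar b\,(\delta-\bar b)^{-2}V.\tag{5.3}$$

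Finally, let $\kappa=q(0,1)=g_{\alpha+1}(x)/G_\alpha(x)\in(0,1)$.

**Lemma 3.** Let $\delta_1<1$. There are positive constants $c_0$ and $C$, depending only on $\alpha$, $x$ and $\delta_1$, such that for all $n$, all $0<\bar b<\delta\le\delta_1$ and all $R\in\mathcal C_n(r)$,

$$\log\frac{F(x;\alpha,R)}{F(x;\alpha,R_r)}\ge-\Psi-\frac{\big(\alpha\kappa(1-\kappa)+C\sqrt\delta\big)V+CL}{1+c_0nr}.\tag{5.4}$$

**Proof.** All variances below lie in $[d_{\min},1]$ with $d_{\min}=1-\delta_1^2$, and $C$ may change from line to line. Put

$$d_0=1-r,\qquad m_0=m(s\bar b,d_0),\qquad\sigma_0=m_0/\bar b=s\big(1-q(s\bar b,d_0)\big)\in(0,s).$$

By (2.6), the integrand in (5.1) equals $p(s\bar b,d_0)^ne^{-\Delta(s)}$, where

$$\Delta(s)=\sum_i\big(\Phi(\sigma b_i,1-b_i^2)-\Phi(m_0,d_0)\big)+\frac{nr}{2d_0}\big((\sigma-s)^2-(\sigma_0-s)^2\big).\tag{5.5}$$

Let $Q$ be the distribution of $s$ reweighted by $p(s\bar b,d_0)^n$. By (2.10), the ratio in (5.4) is at least $E_Qe^{-\Delta}$. By Jensen's inequality it suffices to bound $\Delta$ from above and to integrate the bound.

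*Step 1: the distribution $Q$.* The function $q$ is continuous and positive, and $q(y,d)\ge1-\sqrt{2x}/y$. Hence it has a positive infimum $c_0<1$ on $[0,\infty)\times[d_{\min},1]$. Since $-\partial_y\log p=yq/d\ge c_0y$, the function $p(s\bar b,d_0)^ne^{c_0nrs^2/2}$ is non-increasing in $s$. Consequently,

$$E_Q\,g(s)\le E\,g\big(s/\sqrt{1+c_0nr}\big)\qquad\text{for every non-decreasing }g\ge0.\tag{5.6}$$

Let $b_{\max}=\max b_i\in[\bar b,\delta]$ and $\varepsilon=\sqrt\delta\,\min(1,\sqrt{x/2})$. We choose $\sigma$ separately in two ranges of $s$.

*Step 2: the range $sb_{\max}\le\varepsilon$.* Here we take $\sigma=\sigma_0$. Since $\Phi$ is smooth and even in $m$, we can write

$$\Phi(m,d)-\Phi(0,d)=m^2\omega(m,d)$$

with a smooth function $\omega$. From $\Phi_m=(y-m)/d$ (see the appendix) and (2.9) we get $2\omega(0,1)=\kappa/(1-\kappa)$. Now

$$\Delta=\Psi+\sum\big(e(b_i)-e(\bar b)\big),\qquad e(b)=\sigma_0^2b^2\,\omega(\sigma_0b,1-b^2).$$

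For $0\le b\le b_{\max}$ we have $\sigma_0b\le\varepsilon\le\frac12\sqrt{2x}$, and differentiation gives

$$|e'(b)|\le Cs^2b,\qquad e''(b)\le\sigma_0^2\big(2\omega(0,1)+C(\varepsilon+\delta^2)\big).$$

Moreover, $|q(s\bar b,d_0)-\kappa|\le C(\varepsilon+\delta^2)$. Taylor's formula at $\bar b$ therefore yields

$$\Delta\le\Psi+\tfrac12s^2\Big(\big(\kappa(1-\kappa)+C\sqrt\delta\big)V+CL\Big).\tag{5.7}$$

*Step 3: the range $sb_{\max}>\varepsilon$.* Here $\sigma_0b_i$ might leave the domain of $\Phi$, and we take $\sigma=\sigma_0\bar b/b_{\max}$. Then $m_i=\sigma b_i\in[0,m_0]$. With $d_i=1-b_i^2$ we have

$$(\sigma-\sigma_0)^2\le\frac{s^2V}{b_{\max}^2}\le\frac{s^4V}{\varepsilon^2},\qquad\sum(m_i-m_0)^2\le2s^2V+2nr(\sigma-\sigma_0)^2,$$

$$\sum(d_i-d_0)=2L-V,\qquad\sum(d_i-d_0)^2\le4V.$$

We pass from $(m_0,d_0)$ first to $(m_i,d_0)$ and then to $(m_i,d_i)$. The bounds (A2) of the appendix give

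$$\begin{aligned}\Phi(m_i,d_i)-\Phi(m_0,d_0)\le{}&\Phi_m(m_0,d_0)(m_i-m_0)+\Phi_d(m_0,d_0)(d_i-d_0)\\&+C(1+s)^{2\alpha+1}\big((m_i-m_0)^2+(d_i-d_0)^2\big).\end{aligned}$$

Here $\Phi_m(m_0,d_0)=\bar b(s-\sigma_0)/d_0\ge0$ and $\sum(m_i-m_0)\le n\bar b(\sigma-\sigma_0)$. The first terms on the right therefore add up to at most $nr(s-\sigma_0)(\sigma-\sigma_0)/d_0$. Together with the last term of (5.5), this leaves only $nr(\sigma-\sigma_0)^2/(2d_0)$.

Since $|\Phi_d|\le C$ and $|\Psi|\le C(V+L)$, we arrive at

$$\Delta\le\Psi+C\varepsilon^{-2}(1+nr)(1+s)^{2\alpha+5}(V+L).$$

In this range $1\le(s\delta/\varepsilon)^4$, and so

$$\Delta\le\Psi+C\delta\,(1+nr)\,s^4(1+s)^{2\alpha+5}(V+L).\tag{5.8}$$

*Step 4: integration.* For every $s$, the difference $\Delta-\Psi$ is at most the sum of the two non-negative remainders in (5.7) and (5.8). By (5.6),

$$E_Qs^2\le\frac{2\alpha}{1+c_0nr},\qquad E_Q\big(s^4(1+s)^{2\alpha+5}\big)\le\frac C{(1+c_0nr)^2}.$$

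Together with $1+nr\le(1+c_0nr)/c_0$, this proves (5.4). □

**Proof of theorem 4.** For $r=0$, parts (a) and (b) follow from lemma 1 with $b=0$ and from (2.2). Now let $r>0$.

If $V=0$, then all $|b_i^0|\ge\sqrt r$, and theorem 1 applies with $a=\sqrt{\rho/r}\,b^0$. It gives $F(x;\alpha,R)>F(x;\alpha,R_r)$ unless $R=R_r$. For (a), (b) and the local statement in (d), it thus remains to show that the right side of (5.4) is positive when $V>0$.

(a) Take $\delta_1=\frac12$. By (A1), $\psi'(0)=0$ and $\psi''(0)=-2\alpha\kappa$. Taylor's formula at $\bar b$ gives

$$\Psi\le CL-(\alpha\kappa-C\delta)V.$$

By (5.3), the right side of (5.4) is therefore at least

$$\Big(\alpha\kappa^2-C\sqrt\delta-\frac{C\sqrt r}{(\delta-\sqrt r)^2}\Big)V.$$

We first choose $\delta$ and then $r_0$ so small that the bracket is positive for $r\le r_0$. Neither choice depends on $n$.

(b) By (a) we may assume $r_0\le r\le r_1$. For $a\le\sqrt{r_1}$ the difference $\ell_a-\psi$ is positive on $[0,a_{**}]\setminus\{a\}$ by strict concavity. On $[a_{**},1]$ it is concave and positive at both ends. Hence the quotient

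$$\frac{\ell_a(z)-\psi(z)}{(z-a)^2},$$

completed by $-\frac12\psi''(a)$ at $z=a$, has a positive minimum on $[0,\sqrt{r_1}]\times[0,1]$.

Put $\eta=\ell_{\sqrt{r_1}}(1)>0$ and choose $\delta=\delta_1\in(a_*,1)$ with $\psi(\delta)\le\eta/2$. For $z_i>\delta$ we then have

$$\ell_{\bar b}(z_i)\ge\ell_{\bar b}(1)\ge\eta\ge\psi(b_i)+\eta/2.$$

Thus there is a $c_1>0$, independent of $n$ and $r$, with

$$\psi(b_i)\le\ell_{\bar b}(z_i)-c_1(b_i-\bar b)^2\qquad\text{for all }i.$$

Since the $z_i$ have the mean $\bar b$, summation gives $\Psi\le-c_1V$. By (5.3), the right side of (5.4) is at least

$$\Big(c_1-\frac C{1+c_0nr_0}\Big)V,$$

which is positive for large $n$.

(c) The non-central cdf decreases in its second argument. Hence (2.10) and the first inequality in (5.2) give

$$\Big(1+\frac{nr}{1-r}\Big)^{-\alpha}e^{-n\psi(\sqrt r)}\le F(x;\alpha,R_r)\le e^{-n\psi(\sqrt r)}.\tag{5.9}$$

The required lower bound for the minimum is (5.2).

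For the upper bound put $\pi=(\sqrt r-a_*)/(1-a_*)$. Consider the matrix with the correlations $a_ia_j$, where $[\pi n]$ of the $a_i$ equal $1$ and the others have a common value $a$. Its mean correlation tends to $(\pi+(1-\pi)a)^2$, uniformly in $a\in[0,1]$. For large $n$ it therefore belongs to $\mathcal C_n(r)$ for some $a=a^{(n)}$, and $a^{(n)}\to a_*$.

Omit the first $[\pi n]$ variables and apply the upper bound in (5.9) to the others. This gives

$$F(x;\alpha,R)\le\exp\big(-(n-[\pi n])\psi(a^{(n)})\big)=\exp\big(-n\hat\psi(\sqrt r)+o(n)\big).$$

(d) Choose $\delta=\delta_1\in(\sqrt r,a_{**})$. For $R$ in a neighbourhood of $R_r$ in $\mathcal C_n(r)$, all $b_i^0$ lie in $(0,\delta)$, so that $b=b^0$ and $L=0$. Since $\psi''<0$ on $[0,\delta]$, we have $\Psi\le-c_1V$ with a $c_1>0$ independent of $n$. The right side of (5.4) is then positive for large $n$, as in (b). By (c), the minimum is not global. □

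## Appendix

### The shape of the function $\psi$

With $t=x/(1-a^2)$ we have

$$\psi'(a)=-\frac{2a}{1-a^2}\,\frac{t\,g_\alpha(t)}{G_\alpha(t)},\qquad\frac{G_\alpha(t)}{t\,g_\alpha(t)}=\sum_{j\ge0}\frac{t^j}{(\alpha)_{j+1}}.\tag{A1}$$

Since $xg_\alpha(x)=\alpha g_{\alpha+1}(x)$, it follows that $\psi''(0)=-2\alpha\kappa$. Furthermore,

$$-\frac2{\psi'(a)}=\sum_{j\ge0}\frac{x^j}{(\alpha)_{j+1}}\,\frac{(1-a^2)^{1-j}}a,\qquad0<a<1.$$

The term with $j=0$ is a positive multiple of $a^{-1}-a$, and all other terms are log-convex. The sum is thus strictly convex, and it tends to infinity at both ends. Its derivative $2\psi''/\psi'^2$ has exactly one zero $a_{**}$, where it changes from negative to positive values.

The function $a\mapsto\ell_a(1)=\psi(a)+(1-a)\psi'(a)$ has the derivative $(1-a)\psi''(a)$. It starts at $\psi(0)>0$, decreases up to $a_{**}$ and then increases to the limit $0$. Hence it has exactly one zero $a_*$ in $(0,1)$, and $a_*<a_{**}$. Inserting (A1) gives (1.3).

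### The derivatives of the function $\Phi$

Let $c=\sqrt{2x}$ and $d\in[d_{\min},1]$. The function $G_\beta(t)/t^\beta$ is smooth and positive on $[0,\infty)$. Therefore

$$h(z,d)=\log\big(f(z;x,d)\varphi_d(z)\big)$$

is the sum of $\beta\log(c^2-z^2)$ and a smooth function on $[-c,c]\times[d_{\min},1]$. In particular, $h_d$ and $h_{dd}$ are bounded.

By (2.6), the function $J(m,d)=\Phi(m,d)+m^2/(2d)$ is the Legendre transform of

$$\theta\mapsto\log\int_{-c}^ce^{\theta z+h(z,d)}dz,$$

and the supremum is attained at $\theta=y/d$, where $m=m(y,d)$. Thus $\Phi$ is smooth and $\Phi_m=(y-m)/d$.

Take moments with respect to the density proportional to $e^{\theta z+h}$, and let $v$ be the variance of $z$. Then

$$J_{mm}=\frac1v,\qquad J_d=-Eh_d,\qquad J_{md}=-\frac{\mathrm{Cov}(z,h_d)}v,\qquad J_{dd}=-Eh_{dd}-\mathrm{Var}\,h_d+\frac{\mathrm{Cov}(z,h_d)^2}v.$$

By the Cauchy–Schwarz inequality, $J_{dd}$ is bounded and $|J_{md}|\le Cv^{-1/2}$.

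For $\theta\ge0$ the norming integral is at least $C^{-1}e^{\theta c}(1+\theta)^{-\beta-1}$. The density is therefore at most $C(1+y)^{\beta+1}$. A density bounded by $A$ has a variance of at least $1/(12A^2)$. Hence, at $m=m(y,d)$ with $y\ge0$,

$$|\Phi_d|+|\Phi_{dd}|\le C,\qquad|\Phi_{mm}|+|\Phi_{md}|\le C(1+y)^{2\alpha+1},\tag{A2}$$

where $C$ depends only on $\alpha$, $x$ and $d_{\min}$.

## References

[1] T. A. Courtade, Convex-order minorants and Gaussian correlation inequalities, arXiv:2612.29273 (2026).

[2] A. S. Krishnamoorthy and M. Parthasarathy, A multivariate gamma-type distribution, *Ann. Math. Statist.* 22 (1951), 549–557.

[3] A. Mulgund, Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture, arXiv preprint (2026).

[4] A. Mulgund, Stochastic domination of Gaussian maxima by the regular simplex, arXiv:2609.28452 (2026).

[5] S. Nakamura and H. Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, arXiv preprint (2025).

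[6] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014), 139–145.

[7] T. Royen, Some probability inequalities for multivariate gamma and normal distributions, arXiv:1507.00528 (2015).

[8] T. Royen, A note on the existence of the multivariate gamma distribution, arXiv:1606.04747 (2016).

[9] T. Royen, Some improved Gaussian correlation inequalities for symmetrical n-rectangles extended to some multivariate gamma distributions and some further probability inequalities, arXiv:2006.00769 (2020).

[10] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967), 626–633.

[11] Z. Šidák, On multivariate normal probabilities of rectangles: their dependence on correlations, *Ann. Math. Statist.* 39 (1968), 1425–1434.

[12] M. Su, K. Yang, H. Xu and C.-L. I, The equality cases of the weak simplex conjecture, arXiv:2608.19093 (2026).
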